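# Feasible Similarity Tables: A Sharp Threshold at One Half for Comparing Many Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparisons among several neural systems are often summarized by a table of centered kernel alignment (CKA) scores. Such a table must be positive semidefinite, and noisy estimates can be repaired by clipping negative eigenvalues. We ask whether a table that passes this check can be produced by any collection of neural systems. The answer changes abruptly at the score $1/2$. Every positive semidefinite table with all scores at least $1/2$ can be produced. For every $\eta>0$, however, no algorithm decides the question for tables whose off-diagonal scores all lie within $\eta$ of $1/2$, even up to a small fixed tolerance. The number of neurons required has a transition at the same point: it is polynomial in the number of systems above the threshold, stretched exponential at the threshold, and unbounded below it. The proofs rest on a cubic moment identity for positive semidefinite matrices, which lets us encode an arbitrary table in one whose scores are all nearly $1/2$.

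## 1 Introduction

Studies of neural representations often compare many systems at once, such as the layers of a network or the same brain area in several animals (Kornblith et al., 2019; Williams et al., 2021). The result is a table of pairwise scores. Since the entries are estimated from limited data, they may be inconsistent with one another.

Xiong et al. (2026) address this for the Centered Kernel Distance (CKD). They estimate the inner products between the systems' centered kernels without bias, and then project the resulting matrix onto the positive semidefinite (PSD) cone, which they call the feasible cone. Their error guarantee needs only that this cone contain the truth. But kernels are themselves PSD operators, so their Gram matrices obey further constraints. **How similar must the systems be for the eigenvalue check to guarantee that a table could have come from neurons? What happens when they are slightly less similar than that?**

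We answer both questions, for tables normalized to CKA scores.

- We show that the eigenvalue check is complete when all scores are at least $1/2$, and that no smaller constant works (Theorem 3.1).
- We encode every table in a larger one whose off-diagonal scores are arbitrarily close to $1/2$. The encoding preserves feasibility, and its robustness does not depend on the number of systems (Theorem 3.3).
- We deduce that feasibility is undecidable even for tables with all off-diagonal scores in, say, $[0.49,0.51]$ (Theorem 3.4).
- We find three regimes for the number of neurons needed to produce a table of $T$ systems (Theorem 3.5).

| All scores at least | Test for feasibility | Neurons needed, worst case |
|---|---|---|
| $1/2+\eta$ | eigenvalue check | at most $T^{2/\eta^2}$ |
| $1/2$ | eigenvalue check | $\exp(T^{\Theta(1)})$ |
| $1/2-\eta$ | none exists | unbounded for fixed large $T$ |

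## 2 Problem Setup and Background

### 2.1 Population model

We use the population model of Xiong et al. (2026). Stimuli are drawn from a distribution $P$. A *system* is a distribution over tuning curves $f$ with $\mathbb E f(u)^2<\infty$. Its centered kernel is the operator $K=\mathbb E[(f-\bar f)\otimes(f-\bar f)]$ on $L^2(P)$, where $\bar f$ is the mean of $f$ over stimuli. Write $\langle K,K'\rangle=\operatorname{Tr}(KK')$, and let $\|\cdot\|$ be the Hilbert–Schmidt norm. Then

$$\mathrm{CKD}=\|K-K'\|,\qquad \mathrm{CKA}=\frac{\langle K,K'\rangle}{\|K\|\,\|K'\|}.$$

We write $\|\cdot\|_p$ for Schatten norms, $[A,B]=AB-BA$, and $\{A,B\}=AB+BA$.

### 2.2 Feasible tables

A **table** is a symmetric matrix $C$ with unit diagonal and entries in $[0,1]$. Its **floor** is its smallest entry. It is **feasible** if it lists the pairwise CKA scores of some systems under a common stimulus distribution. We measure distance between tables by the largest entrywise difference, and write $\operatorname{err}(C)$ for the distance from $C$ to the set of feasible tables.

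The **dimension** $\dim G$ of a symmetric matrix $G$ is the least $n$ for which $G$ is the Gram matrix of real PSD $n\times n$ matrices. It is infinite if no such $n$ exists. Dimension is unchanged by positive diagonal rescaling, and direct sums show that it is subadditive.

**Lemma 2.1** (Appendix B.1). *A table is feasible if and only if it is the Gram matrix of PSD trace-class operators. Every feasible table is a limit of tables of finite dimension. A table of dimension $n$ can be produced with $n+1$ stimuli and $n$ neurons per system, with responses in $[0,1]$. A table produced by $T$ systems of $N$ neurons each has dimension at most $TN$.*

### 2.3 Gram matrices of positive semidefinite matrices

Matrices of finite dimension form the *completely positive semidefinite cone* (Laurent & Piovesan, 2015), and our dimension is the real cpsd-rank.

The closest earlier work is by Frenkel & Weiner (2014). They showed that vectors within $45^\circ$ of a common axis can be realized as PSD matrices, using anticommuting matrices as in Tsirelson (1987). They also gave five vectors with nonnegative inner products that cannot be realized. Prakash et al. (2018) and Gribling et al. (2017) found $T\times T$ matrices of finite dimension $2^{\Omega(\sqrt T)}$. The examples of Frenkel and Weiner and of Prakash et al. contain orthogonal pairs, so their floor is zero.

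Sikora & Varvitsiotis (2017) expressed quantum correlations in terms of this cone. Through that link, the theorem of Slofstra (2019) shows that the cone is not closed, and $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020) implies that membership is undecidable. We therefore claim no novelty for undecidability over unrestricted tables. Our contribution is to locate exactly where these phenomena begin.

## 3 The threshold at one half

### 3.1 The eigenvalue check is complete exactly down to one half

Throughout, $0<\eta<1/2$.

**Theorem 3.1** (Threshold, Appendix B).

*(a) Every PSD table with floor at least $1/2$ is feasible.*

*(b) For every $\eta$, there is an infeasible PSD table whose off-diagonal entries all lie in $(1/2-\eta,\,1/2)$.*

Part (a) is a short consequence of the Frenkel–Weiner construction and the classical enclosing-ball argument of Jung. Part (b) needs an obstruction that applies when no two systems are close to orthogonal. The following one can be read directly from the table.

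**Proposition 3.2** (Zero skew, Appendix B.3). *Let $C$ be feasible, and let $\widetilde C$ be obtained by subtracting its row and column means and adding back its grand mean. If $\sum_{s,t}\widetilde C_{st}^{\,3}=0$, then the grand mean of $C$, including the diagonal, is at least $1/2$.*

The scalar version explains the constant. If $y\ge-1$ and $\mathbb Ey=\mathbb Ey^3=0$, then

$$1-\mathbb Ey^2=\mathbb E(1-y)^2(1+y)\ge0.$$

So a nonnegative variable with no skew has variance at most its squared mean. We prove an operator version of this identity. Error-correcting codes then supply configurations with no skew in which all pairs are almost equally far apart.

**Finite tables.** Let $c_T$ be the infimum of the floors that guarantee feasibility for PSD tables of size $T\ge2$. Appendix B also shows that

$$\tfrac12-O(T^{-1/3})\le c_T\le\tfrac12-\tfrac1{2(T-1)}.\tag{1}$$

### 3.2 Every table can be encoded near one half

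Call a table **$\eta$-flat** if its off-diagonal entries are all within $\eta$ of $1/2$. One might hope that flat tables obey only a few constraints beyond positive semidefiniteness. In fact they inherit all the constraints on general tables.

**Theorem 3.3** (Encoding, Appendix C). *For every $\eta$, there are constants $m,B$ and an explicit affine map $\Phi$ from $T\times T$ tables to $\eta$-flat $mT\times mT$ tables, defined for every $T$, with the following properties.*

*(a) $\Phi$ preserves rationality and positive semidefiniteness.*

*(b) $\Phi(C)$ is feasible if and only if $C$ is feasible.*

*(c) $\dim C\le\dim\Phi(C)$, and if the first is finite then so is the second.*

*(d) $\operatorname{err}(C)\le B\operatorname{err}(\Phi(C))^{1/16}$.*

The map replaces each system by two groups of systems. The original kernel is recovered, up to scale, as the difference of the two group averages. A difference of PSD operators need not be PSD, and the main work is to force it to be. We do this by making the first group attain equality in Proposition 3.2. Equality forces the difference to be supported on the null space of the first average, where it agrees with the second average.

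### 3.3 Feasibility is undecidable just below the threshold

**Theorem 3.4** (Undecidability, Appendix D). *For every $\eta$, there is a rational $\epsilon>0$ with the following property. No algorithm, given a rational $\eta$-flat PSD table, rejects every table with $\operatorname{err}(C)\ge\epsilon$ and never rejects a table of finite dimension. This holds even if the algorithm may run forever on tables that it does not reject.*

Thus no algorithmically generated list of checkable inequalities, even an infinite one, completes the eigenvalue check. The tolerance $\epsilon$ is the same for tables of every size.

### 3.4 The number of neurons has the same threshold

Let $n_c(T)$ be the supremum of $\dim C$ over $T\times T$ tables with finite dimension and floor at least $c$. By Lemma 2.1, this is the worst-case number of neurons per system, up to a factor of $T$.

**Theorem 3.5** (Population size, Appendix E).

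*(a) If $c=1/2+\eta$, then $n_c(T)\le T^{2/\eta^2}$ for all $T\ge2$.*

*(b) If $c=1/2$, then $\exp(\Omega(T^{1/96}))\le n_c(T)\le2^T$.*

*(c) If $c<1/2$, then $n_c(T)=\infty$ for all sufficiently large $T$.*

## 4 Applications to Metric Repair

### 4.1 Repaired distances are always feasible

The repair of Xiong et al. (2026) yields points $v_1,\dots,v_T$ whose Euclidean distances are the repaired CKD values. For large $a$, the matrices $\operatorname{diag}(v_s)+aI$ are PSD and have exactly those distances. So the repaired distances always belong to some collection of systems. The additional constraints appear when the norms of the kernels are also specified, as they are in the repaired Gram matrix and in CKA.

### 4.2 An impossible table of sixteen systems

Label sixteen systems by the sign vectors $\sigma\in\{\pm1\}^5$ whose entries have product $1$. Give two systems the score $0.59$ if their labels differ in two places, and $0.18$ if they differ in four. Equivalently,

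$$C_{\sigma\sigma'}=0.4875+0.5125\,\langle\sigma,\sigma'\rangle/5.$$

This table is PSD with positive entries, so eigenvalue clipping leaves it unchanged. In each row of $\widetilde C$, the sum of cubes is proportional to $1+10(1/5)^3+5(-3/5)^3=0$. The grand mean is $0.4875$. By Proposition 3.2, no sixteen systems have these scores, however many neurons and stimuli they use.

### 4.3 A complete repair cannot be computed

A PSD table with floor $c<1/2$ has $\operatorname{err}(C)\le1/2-c$. To see this, mix it with the all-ones table until its floor reaches $1/2$. This gives a repair whose output is always feasible, but it also changes tables that needed no repair. Some such distortion is unavoidable.

**Corollary 4.1** (Appendix D). *Let $\eta,\epsilon$ be as in Theorem 3.4.*

*(a) No algorithm maps every rational $\eta$-flat PSD table to a rational table with $\operatorname{err}\le\epsilon/3$, while moving feasible inputs by at most $\epsilon/3$.*

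*(b) There is no computable function $n(T)$ such that every feasible $\eta$-flat table of size $T$ is within $\epsilon/2$ of a table of dimension at most $n(T)$.*

## 5 Discussion

When all CKA scores are at least $1/2$, positive semidefiniteness describes exactly which tables are possible. Below that value, even approximate feasibility has no algorithmic description. In geometric terms, pairwise angles of at most $60^\circ$ guarantee that vectors can be realized as PSD matrices, and any larger bound admits the full difficulty of the problem posed by Frenkel & Weiner (2014). Our obstructions use only positivity of the kernels, so they apply to CKA with nonlinear PSD kernels as well.

**Limitations.** These are worst-case results about population scores. We do not claim that tables from experiments are typically infeasible or hard to analyze. The encoding uses many systems, and the tolerance in Theorem 3.4 is very small. We have not determined the exponent in (1) or the exact exponent in Theorem 3.5(b).

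## References

- Alon, N. (1994). Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.* 1, R12.
- Alon, N., Babai, L., & Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.
- Dasgupta, S., & Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* 22.
- Dong, Y., Fu, H., Natarajan, A., Qin, M., Xu, H., & Yao, P. (2024). The computational advantage of MIP\* vanishes in the presence of noise. arXiv:2312.04360.
- Frenkel, P. E., & Weiner, M. (2014). On vector configurations that can be realized in the cone of positive matrices. *Linear Algebra Appl.* 459.
- Gowers, W. T., & Hatami, O. (2017). Inverse and stability theorems for approximate representations of finite groups. *Sb. Math.* 208.
- Gribling, S., de Laat, D., & Laurent, M. (2017). Matrices with high completely positive semidefinite rank. *Linear Algebra Appl.* 513.
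- Ji, Z., Natarajan, A., Vidick, T., Wright, J., & Yuen, H. (2020). MIP\* = RE. arXiv:2001.04383.
- Kornblith, S., Norouzi, M., Lee, H., & Hinton, G. (2019). Similarity of neural network representations revisited. *ICML*.
- Laurent, M., & Piovesan, T. (2015). Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. *SIAM J. Optim.* 25.
- Lidl, R., & Niederreiter, H. (1997). *Finite Fields*. Cambridge University Press.
- Ostrev, D., & Vidick, T. (2018). Entanglement of approximate quantum strategies in XOR games. *Quantum Inf. Comput.* 18.
- Prakash, A., Sikora, J., Varvitsiotis, A., & Wei, Z. (2018). Completely positive semidefinite rank. *Math. Program.* 171.
- Sikora, J., & Varvitsiotis, A. (2017). Linear conic formulations for two-party correlations and values of nonlocal games. *Math. Program.* 162.
- Slofstra, W. (2019). The set of quantum correlations is not closed. *Forum Math. Pi* 7.
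- Tsirelson, B. S. (1987). Quantum analogues of the Bell inequalities. *J. Soviet Math.* 36.
- Williams, A. H., Kunz, E., Kornblith, S., & Linderman, S. (2021). Generalized shape metrics on neural representations. *NeurIPS*.
- Xiong, S., Harvey, S., Zavatone-Veth, J. A., & Williams, A. H. (2026). Centered Kernel Distance: Dimension-free error bounds for comparing neural representations. arXiv:2611.33447.

## A Appendix Table of Contents

Appendix B proves the threshold theorem and introduces the two tools used afterwards, the cubic identity and two families of sign vectors. Appendix C proves the encoding theorem. Appendix D combines it with a known result on nonlocal games to obtain undecidability. Appendix E proves the bounds on population size.

## B The threshold

### B.1 Proof of Lemma 2.1

A centered kernel is PSD and has finite trace. Conversely, given PSD trace-class operators, identify the closed span of their ranges with a space of mean-zero functions in $L^2[0,1]$. The operator $K=\sum_j\lambda_j\varphi_j\otimes\varphi_j$ is then the kernel of the system that draws $(\operatorname{Tr}K)^{1/2}\varphi_j$ with probability $\lambda_j/\operatorname{Tr}K$.

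Compressions of these operators to an increasing, exhausting sequence of finite-dimensional subspaces are PSD and converge in Hilbert–Schmidt norm. This proves the second claim.

Given $n\times n$ matrices $K_s$, choose $V\in\mathbb R^{(n+1)\times n}$ with orthonormal columns orthogonal to the all-ones vector. For small $\lambda>0$, adding $1/2$ to each entry of $\lambda VK_s^{1/2}$ gives a response matrix with entries in $[0,1]$. Its centered kernel is proportional to $VK_sV^\top$.

Finally, a system of $N$ neurons has a kernel of rank at most $N$. Restricting $T$ such kernels to the span of their ranges gives matrices of size at most $TN$. ∎

### B.2 Proof of Theorem 3.1(a)

There are $m$ anticommuting, traceless, real symmetric matrices $\gamma_j$ of size $2^m$ with $\gamma_j^2=I$. In terms of Pauli matrices, take $\gamma_j=\sigma_z^{\otimes(j-1)}\otimes\sigma_x\otimes I^{\otimes(m-j)}$. Following Frenkel and Weiner, set

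$$\Gamma(a,w)=2^{-m/2}\Big(aI+\sum_jw_j\gamma_j\Big),\qquad(a,w)\in\mathbb R\times\mathbb R^m.\tag{2}$$

This map preserves inner products. Since $(\sum_jw_j\gamma_j)^2=|w|^2I$, its value is PSD whenever $a\ge|w|$.

Let $C_{st}=\langle v_s,v_t\rangle$ have floor at least $c$, with $v_s\in\mathbb R^T$. Let $z=\sum_sp_sv_s$ be the point of least norm in the convex hull of the $v_s$. Then

$$|z|^2=p^\top Cp\ge c+(1-c)\sum_sp_s^2\ge c+\frac{1-c}T.$$

Minimality gives $\langle v_s,z\rangle\ge|z|^2$ for each $s$. Taking $z/|z|$ as the first axis, we can therefore write

$$v_s=(a_s,w_s),\qquad a_s\ge|z|,\qquad|w_s|^2\le1-|z|^2.\tag{3}$$

If $c\ge\frac12-\frac1{2(T-1)}$, then $|z|^2\ge1/2$, and the matrices $\Gamma(a_s,w_s)$ realize $C$. This also proves the upper bounds in (1) and Theorem 3.5(b). ∎

### B.3 The cubic identity

**Lemma B.1.** *Let $w$ be a finitely supported random vector with $\mathbb Ew=0$ and $\mathbb Ew^{\otimes3}=0$. Let $A$ be positive definite, and let $w\mapsto X_w$ be a linear map into symmetric matrices with $A+X_w\succeq0$ on the support of $w$. Put*

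$$Y_w=A^{-1/2}X_wA^{-1/2},\qquad S=I-\mathbb EY_w^2.$$

*Then $0\preceq S\preceq I$, and*

$$\|A\|^2-\mathbb E\|X_w\|^2=\operatorname{Tr}(ASA)+\tfrac12\,\mathbb E\|[A,Y_w]\|^2.\tag{4}$$

*Proof.* The entries of $Y_w$ and $Y_w^3$ are homogeneous polynomials in $w$ of degrees one and three, so they have mean zero. Hence

$$S=\mathbb E\,(I-Y_w)^2(I+Y_w).\tag{5}$$

Each matrix being averaged is PSD, because $I+Y_w\succeq0$ and the factors commute. So $S\succeq0$, while $S\preceq I$ is immediate. Finally,

$$\|X_w\|^2=\operatorname{Tr}(AY_wAY_w)=\operatorname{Tr}(AY_w^2A)-\tfrac12\|[A,Y_w]\|^2,$$

and averaging gives (4). ∎

*Proof of Proposition 3.2.* Let $K_s$ be unit-norm kernels realizing $C$, let $A$ be their average, and let $\rho$ be the grand mean of $C$. Take $w=K_s-A$ for a uniformly random $s$. Then

$$\mathbb Ew=0,\qquad\|\mathbb Ew^{\otimes3}\|^2=T^{-2}\sum_{s,t}\widetilde C_{st}^{\,3}=0,\qquad\|A\|^2=\rho,\qquad\mathbb E\|w\|^2=1-\rho.$$

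For a finite-rank projection $\Pi$, apply Lemma B.1 on its range, with center $\Pi A\Pi+\lambda I$ and $X_w=\Pi w\Pi$. The right side of (4) is nonnegative. Letting $\lambda\downarrow0$ and then enlarging $\Pi$ gives $1-\rho\le\rho$. ∎

### B.4 Two families of sign vectors

We use the standard construction of limited independence from dual BCH codes (Alon et al., 1986). Let $q\ge64$ be a power of two, let $d=q-1$, and let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For $a\in\{0,1\}$, define

$$\Omega_a=\Big\{d^{-1/2}\big(\chi(ax^7+b_5x^5+b_3x^3+b_1x)\big)_{x\ne0}\;:\;b_1,b_3,b_5\in\mathbb F_q\Big\}\subset\mathbb R^d.$$

Write $\mathbb E_a$ for the average over $\Omega_a$, and put $\beta=(6\sqrt q+1)/(q-1)<1$.

**Lemma B.2.** *These $2q^3$ unit vectors have pairwise inner products in $[-\beta,\beta]$. Under either $\mathbb E_a$, any six coordinates of $\sqrt d\,w$ are independent uniform signs.*

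*Proof.* Weil's bound states that $|\sum_{x\in\mathbb F_q}\chi(g(x))|\le(\deg g-1)\sqrt q$ when $\deg g$ is odd (Lidl & Niederreiter, 1997, Theorem 5.38). Two of our polynomials differ by a polynomial of odd degree at most seven. Omitting $x=0$ changes the sum by one, which proves the first claim.

Let $J$ be a nonempty set of at most six nonzero field elements. The product of the coordinates in $J$ has mean zero unless $\sum_{x\in J}x^j=0$ for $j=1,3,5$. In that case, squaring gives the same equation for all $1\le j\le6$. This contradicts the invertibility of the Vandermonde matrix $(x^j)_{x\in J,\,1\le j\le|J|}$. ∎

In particular, $\mathbb E_0$ and $\mathbb E_1$ agree on polynomials of degree at most six. Under both, moments of orders one, three and five vanish, and $ww^\top$ has mean $I/d$.

### B.5 Proof of Theorem 3.1(b)

Choose $q$ with $\beta<\eta/2$, and put $\rho=1/2-\eta/2$. The table

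$$C_{ww'}=\rho+(1-\rho)\langle w,w'\rangle,\qquad w,w'\in\Omega_0,\tag{6}$$

is PSD, with off-diagonal entries in $(1/2-\eta,1/2)$. Its grand mean is $\rho<1/2$. The sum of cubes of $\widetilde C$ is proportional to $|\mathbb E_0w^{\otimes3}|^2=0$. By Proposition 3.2, it is infeasible. ∎

For the lower bound in (1), we use a construction of Alon (1994). For all large $k$ not divisible by three, it gives a triangle-free Cayley graph on $\mathbb F_2^{3k}$, with $T=2^{3k}$ vertices, degree $\Theta(T^{2/3})$, and nontrivial eigenvalues of magnitude $O(T^{1/3})$. Restrict the $T$ characters to the generating set and normalize them. Their pairwise inner products are nontrivial eigenvalues divided by the degree, so they are $O(T^{-1/3})$. Their first and third moments vanish, because no generator is zero and no three generators sum to zero. Now use (6) with $\rho=1/2-T^{-1/3}$. Other values of $T$ follow by duplicating systems.

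## C The encoding

### C.1 Forcing a difference of kernels to be positive

Write $D=D_+-D_-$ for the decomposition of a symmetric matrix into positive and negative parts, and $|D|=D_++D_-$.

**Lemma C.1.** *Let $0<\delta,\epsilon\le1$. Suppose that PSD matrices $K_{a,w}$, indexed by $a\in\{0,1\}$ and $w\in\Omega_a$, satisfy*

$$\big|\langle K_{a,w},K_{b,w'}\rangle-(1+\langle w,w'\rangle+\delta^2ab)\big|\le\epsilon$$

*for all pairs of indices. Then $D=\mathbb E_1K_{1,w}-\mathbb E_0K_{0,w}$ satisfies $\|D_-\|=O(\epsilon^{1/16})$. The implied constant depends only on $q$, and not on the size $n$ of the matrices.*

*Proof.* Put $\tau=\sqrt\epsilon$.

*Step 1: restoring the linear relations.* The target Gram matrix is that of the vectors $(1,w,a\delta)$. Define

$$A_0=\mathbb E_0K_{0,w},\qquad X_w=d\;\mathbb E_{w'\in\Omega_0}\big[\langle w,w'\rangle K_{0,w'}\big].$$

The linear combinations defining $A_0$, $X_w$ and $D$, applied to the target vectors, give $(1,0,0)$, $(0,w,0)$ and $(0,0,\delta)$. Inner products between fixed linear combinations are within $O(\epsilon)$ of their target values. In particular, $R_{a,w}=K_{a,w}-A_0-X_w-aD$ has norm $O(\tau)$. Set

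$$A=A_0+\sum_{a,w}|R_{a,w}|+\tau n^{-1/2}I.$$

Then $A\succ0$, and $A+X_w+aD\succeq K_{a,w}\succeq0$ for $w\in\Omega_a$. Since $\|A-A_0\|=O(\tau)$, we also have

$$\|A\|^2=1+O(\tau),\quad\|X_w\|^2=1+O(\tau),\quad\langle A,D\rangle=O(\tau),\quad\|D\|=O(1).$$

*Step 2: near equality on the first family.* Apply Lemma B.1 to $\Omega_0$. The left side of (4) is $O(\tau)$, so both terms on the right are $O(\tau)$. Using $S^2\preceq S$, we obtain

$$\|SA\|=O(\tau^{1/2}),\qquad\|[A,Y_w]\|=O(\tau^{1/2}),\qquad\|Y_w\|_{\rm op}=O(1)\tag{7}$$

for $w\in\Omega_0$. The last bound holds because the $q^3$ matrices $I+Y_w$ are PSD with average $I$. Every $w\in\Omega_1$ equals $d\,\mathbb E_{w'\in\Omega_0}[\langle w,w'\rangle w']$, so (7) extends to $\Omega_1$ by linearity.

*Step 3: testing the second family.* For $w\in\Omega_1$, the matrices

$$Z_w=A^{1/2}(I-Y_w)^2A^{1/2},\qquad L_w=A+X_w+D$$

are PSD with norm $O(1)$. The two families have the same moments up to order three. By (5),

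$$\mathbb E_1(I-Y_w)^2(I+Y_w)=S,\qquad\mathbb E_1(I-Y_w)^2=2I-S.$$

Substituting $A+X_w=A^{1/2}(I+Y_w)A^{1/2}$ and $A(I+Y_w)=(I+Y_w)A+[A,Y_w]$ gives

$$\mathbb E_1Z_wL_w-2AD=A^{1/2}\Big(SA+\mathbb E_1(I-Y_w)^2[A,Y_w]\Big)A^{1/2}-A^{1/2}SA^{1/2}D.$$

Hölder's inequality with exponents $4,2,4$ gives $\|A^{1/2}WA^{1/2}\|_1\le\|A\|\|W\|$ for every $W$. Also $\|A^{1/2}SA^{1/2}\|^2=\operatorname{Tr}(SASA)\le\|SA\|^2$. Therefore (7) implies

$$\|\mathbb E_1Z_wL_w-2AD\|_1=O(\tau^{1/2}).\tag{8}$$

Taking traces shows that $\mathbb E_1\langle Z_w,L_w\rangle=O(\tau^{1/2})$. For PSD matrices $Z$ and $L$, Hölder's inequality also gives

$$\|ZL\|_1\le\|Z^{1/2}\|_4\,\|Z^{1/2}L^{1/2}\|\,\|L^{1/2}\|_4=\big(\|Z\|\,\|L\|\,\langle Z,L\rangle\big)^{1/2}.$$

By Jensen's inequality, $\|\mathbb E_1Z_wL_w\|_1=O(\tau^{1/4})$. Returning to (8), we find $\|AD\|_1=O(\tau^{1/4})$.

*Step 4: positivity.* We have $A+D=\mathbb E_1L_w\succeq0$. Let $\Pi$ project onto the negative eigenspaces of $D$, so that $D_-=-D\Pi$. Then

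$$0\le\langle A+D,D_-\rangle=-\operatorname{Tr}(AD\Pi)-\|D_-\|^2.$$

Hence $\|D_-\|^2\le\|AD\|_1=O(\epsilon^{1/8})$. ∎

### C.2 Proof of Theorem 3.3

Choose $q$ and $\delta>0$ so that $\beta+\delta^2\le\eta$ and $\sqrt{1+\delta^2/2}$ is rational. Use indices $(s,a,w)$ with $s\le T$, $a\in\{0,1\}$ and $w\in\Omega_a$, so that $m=2q^3$. Define

$$H_{(s,a,w),(t,b,w')}=1+\mathbf 1\{s=t\}\langle w,w'\rangle+\delta^2ab\,C_{st}.\tag{9}$$

Let $\Phi(C)$ be $H$ rescaled to have unit diagonal. The diagonal entries of $H$ are $2+a\delta^2$, and its other entries lie in $[1-\beta,\,1+\beta+\delta^2]$. Thus $\Phi$ is affine, $\Phi(C)$ is $\eta$-flat, and (a) holds.

*From $C$ to $\Phi(C)$.* The first two terms of (9) form the Gram matrix of the vectors $(1,e_s\otimes w)$, which (2) realizes by PSD matrices. If operators $K_s$ realize $C$, then the operators $a\delta K_s$ realize the third term. Direct sums realize $H$, in finite dimension when $\dim C<\infty$.

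*From $\Phi(C)$ to $C$.* Suppose that PSD trace-class operators $K_{s,a,w}$ realize $H$. Put $D_s=\mathbb E_1K_{s,1,w}-\mathbb E_0K_{s,0,w}$. By (9), $\langle D_s,D_t\rangle=\delta^2C_{st}$.

For each $s$, apply Lemma C.1 to increasing finite-dimensional compressions of the $K_{s,a,w}$. Their Gram errors tend to zero, so $D_s$ is a Hilbert–Schmidt limit of PSD operators and is itself PSD. The operators $D_s/\delta$ therefore realize $C$ on the same space. This completes (b) and (c).

*Robustness.* Let $\operatorname{err}(\Phi(C))<\epsilon\le1/3$. By Lemma 2.1, there are PSD matrices whose Gram matrix is entrywise within $3\epsilon$ of $H$. Define $D_s$ as above. Then $\langle D_s,D_t\rangle=\delta^2C_{st}+O(\epsilon)$, and Lemma C.1 gives $\|(D_s)_-\|=O(\epsilon^{1/16})$.

The Gram matrix of the $(D_s)_+/\delta$ is thus within $O(\epsilon^{1/16})$ of $C$, with constants depending only on $\eta$. For $\epsilon$ below a constant depending on $\eta$, normalizing these matrices preserves the estimate. For larger $\epsilon$, increase $B$ and use $\operatorname{err}(C)\le1$. Letting $\epsilon\downarrow\operatorname{err}(\Phi(C))$ proves (d). ∎

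## D Undecidability

A nonlocal game has two disjoint finite sets of questions, a rational distribution $\mu(x,y)$ on question pairs, answers $i,j\in\{1,\dots,k\}$, and a rule $V(x,y,i,j)\in\{0,1\}$. Its quantum value is the supremum of

$$\sum_{x,y,i,j}\mu(x,y)V(x,y,i,j)\,\big\langle\Lambda^{1/2}E_{xi}\Lambda^{1/2},\,\Lambda^{1/2}E_{yj}\Lambda^{1/2}\big\rangle\tag{10}$$

over PSD matrices of any finite size with $\|\Lambda\|=1$ and $\sum_iE_{xi}=I$ for every question of either player. This is the usual definition written in a Schmidt basis, as in Sikora & Varvitsiotis (2017). Real matrices suffice, by the standard representation of complex matrices as real matrices of twice the size.

We use the constant-answer form of $\mathrm{MIP}^*=\mathrm{RE}$.

**Theorem** (Ji et al., 2020; Dong et al., 2024, Theorem 6.10). *There are constants $k$ and $\sigma<1$ and an algorithm that maps each Turing machine to a game with $k$ answers. The game has quantum value $1$ if the machine halts, and at most $\sigma$ otherwise.*

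**Lemma D.1.** *There are a constant $\lambda>0$ and an algorithm that maps each Turing machine to a finite list of rational PSD tables. If the machine halts, some listed table has finite dimension. Otherwise, every listed table has $\operatorname{err}\ge\lambda$.*

*Proof.* Index tables by a symbol $0$ and all question–answer pairs $xi$ of both players, and let $T$ be the number of indices. For weights $r_{xi}\in[0,1]$, define

$$v(C,r)=\sum_{x,y,i,j}\mu(x,y)V(x,y,i,j)\,r_{xi}r_{yj}C_{xi,yj},$$

$$e_x(C,r)=1-2\sum_ir_{xi}C_{0,xi}+\sum_{i,j}r_{xi}r_{xj}C_{xi,xj}.$$

If matrices $\Lambda$ and $K_{xi}$ realize $C$, then $e_x=\|\Lambda-\sum_ir_{xi}K_{xi}\|^2$. Changing the entries of $C$ and $r$ by at most $\lambda$ changes $v$ and each $e_x$ by at most $3(k+1)^2\lambda$.

Let $1/\lambda$ be a large integer and put $\theta=4(k+1)^2\lambda$. List every PSD table with entries in $(\lambda/T)\mathbb Z$ for which some $r$ with entries in $\lambda\mathbb Z$ gives $v\ge1-\theta$ and $e_x\le\theta$ for all $x$. This is a finite computation.

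*Suppose the machine halts.* Choose matrices for which (10) is at least $1-\lambda$. Write $\Lambda^{1/2}E_{xi}\Lambda^{1/2}=r_{xi}K_{xi}$ with $K_{xi}$ PSD of unit norm and $r_{xi}\in[0,1]$. The Gram table $C$ of $\Lambda$ and the $K_{xi}$ has $v\ge1-\lambda$ and $e_x=0$.

Form $C'$ by rounding the off-diagonal entries of $(1-\lambda)C$ up to the grid and keeping a unit diagonal. The matrix $C'-(1-\lambda)C$ has diagonal $\lambda$ and other entries in $[0,\lambda/T]$. It is therefore a nonnegative combination of matrices $zz^\top$, where $z$ is the indicator of one or two indices. Each such matrix has dimension one, so $\dim C'<\infty$. Since $C'$ is within $\lambda$ of $C$, rounding $r$ shows that $C'$ is listed.

*Suppose a listed table has $\operatorname{err}<\lambda$.* Then some table of finite dimension has $v\ge1-2\theta$ and $e_x\le2\theta$. Take a realization, and put $\Lambda_x=\sum_ir_{xi}K_{xi}$. We can write

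$$r_{xi}K_{xi}=\Lambda_x^{1/2}E_{xi}\Lambda_x^{1/2},\qquad E_{xi}\succeq0,\qquad\sum_iE_{xi}=I,$$

by inverting $\Lambda_x$ on its range and adding the projection onto its null space to $E_{x1}$.

We need the standard inequality $\|U-W\|_4^4\le\|U^2-W^2\|^2$ for PSD $U,W$. To check it, let $z$ be a unit eigenvector of $U-W$ with eigenvalue $t$. Then $|z^\top(U^2-W^2)z|=|t|\,z^\top(U+W)z\ge t^2$, and we sum the squares over an eigenbasis.

It follows that $\|\Lambda_x^{1/2}-\Lambda^{1/2}\|_4\le(2\theta)^{1/4}$. By Hölder's inequality,

$$\|r_{xi}K_{xi}-\Lambda^{1/2}E_{xi}\Lambda^{1/2}\|=O(\theta^{1/4}).$$

Hence (10) is at least $1-O(k^2\theta^{1/4})$. Fix $\lambda$, depending only on $k$ and $\sigma$, so that this exceeds $\sigma$. Then the machine must halt. ∎

*Proof of Theorem 3.4.* Choose a positive rational $\epsilon\le(\lambda/B)^{16}$, and apply $\Phi$ to the list in Lemma D.1. By Theorem 3.3, if the machine halts, some image has finite dimension. Otherwise every image has $\operatorname{err}\ge\epsilon$. The supposed algorithm would thus reject all the images exactly when the machine does not halt. This would make non-halting recursively enumerable, which it is not. ∎

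*Proof of Corollary 4.1.* In case (a), reject a table when the repair moves it by more than $\epsilon/3$. In case (b), reject it when no table of dimension at most $n(T)$ lies within $\epsilon/2$. This condition is decidable by Tarski's decision procedure for the real numbers. Each rule rejects all tables with $\operatorname{err}\ge\epsilon$ and no feasible table, contradicting Theorem 3.4. ∎

## E Proof of Theorem 3.5

### E.1 Above the threshold

Use the decomposition (3), and put $\kappa=1+4\eta$. Since $\kappa\le c/(1-c)$, we have $a_s^2\ge\kappa|w_s|^2$.

Let $m=\lceil2\eta^{-2}\ln T\rceil$. Embed the $w_s$ in $\mathbb R^{Tm}$, apply a common uniformly random rotation, and split each result into $T$ blocks $w_{s,j}\in\mathbb R^m$. The projection bound of Dasgupta & Gupta (2003, Lemma 2.2) gives

$$\Pr\big(T|w_{s,j}|^2>\kappa|w_s|^2\big)\le\exp\big(-\tfrac m2(\kappa-1-\ln\kappa)\big)\le e^{-4m\eta^2/3}<T^{-2}.$$

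Here we used $x-\ln(1+x)\ge x^2/6$ on $[0,2]$. By a union bound, some rotation has $\sqrt T|w_{s,j}|\le a_s$ for all $s,j$. The matrices

$$K_s=T^{-1/2}\bigoplus_{j=1}^T\Gamma\big(a_s,\sqrt T\,w_{s,j}\big)$$

are then PSD with Gram matrix exactly $C$. Their size is $T2^m\le T^{2/\eta^2}$. ∎

### E.2 At the threshold

The upper bound was proved in Appendix B.2. For the lower bound, we show that every realization of a certain table yields many nearly anticommuting matrices. Such matrices are known to be large (see Gowers & Hatami, 2017; Ostrev & Vidick, 2018). We prove the version that we need.

**Lemma E.1.** *Let $m$ be even, let $U_1,\dots,U_m$ be symmetric orthogonal $n\times n$ matrices, and let $\|A\|=1$. Suppose that $\|[U_i,A]\|\le\zeta$ for all $i$ and $\|\{U_i,U_j\}A\|\le\zeta$ for $i\ne j$, where $\zeta\le1/(6m^3)$. Then $n\ge\frac34\,2^{m/2}$.*

*Proof.* Take the standard anticommuting Hermitian unitaries $\gamma_1,\dots,\gamma_m$ of size $2^{m/2}$. For $J\subseteq\{1,\dots,m\}$, let $\gamma_J$ and $U_J$ denote products in increasing order. The $\gamma_J$ form an orthogonal basis of the complex matrices of that size. Consequently the average of $\gamma_J^*Q\gamma_J$ over $J$ is $2^{-m/2}\operatorname{Tr}(Q)I$ for every $Q$.

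If $W,W'$ are products of at most $m$ of the $U_i$, then $\|[W',A]\|\le m\zeta$. So for $i\ne j$,

$$\|W\{U_i,U_j\}W'A\|\le\zeta+2m\zeta\le3m\zeta.$$

Write $\gamma_i\gamma_J=\pm\gamma_{J\triangle\{i\}}$. Moving $U_i$ into position takes at most $m$ swaps, so with the same sign,

$$\|(U_iU_J\mp U_{J\triangle\{i\}})A\|\le3m^2\zeta.$$

Put $V=\sum_JU_JA\otimes\gamma_J$. Orthogonality of the $\gamma_J$ gives $V\ne0$ and $\|(U_i\otimes\gamma_i)V-V\|\le3m^2\zeta\|V\|$. Telescoping, $\|(U_J\otimes\gamma_J)V-V\|\le\frac12\|V\|$ for all $J$. Some normalized column $\psi$ of $V$ therefore satisfies

$$\mathbb E_J\big|(U_J\otimes\gamma_J)\psi-\psi\big|^2\le\tfrac14.$$

The first tensor factor has dimension $n$, so there is a projection $\Pi$ of rank at most $n$ with $(I\otimes\Pi)\psi=\psi$. Applying $I\otimes(I-\Pi)$ inside the norm gives

$$\tfrac14\ge\mathbb E_J\big|(I\otimes(I-\Pi)\gamma_J)\psi\big|^2=1-2^{-m/2}\operatorname{rank}\Pi.\qquad∎$$

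*The table.* Let $w=(u+u')/\sqrt2$, where $u\in\Omega_0$ and $u'\in\Omega_1$ are independent and uniform. Any two of these $q^6$ vectors satisfy $\langle w,w'\rangle\ge-2\beta$. Also $|w|^2\le1+\beta$ and $\mathbb E|w|^2=1$. The PSD matrix

$$H_{ww'}=1+5\beta+\langle w,w'\rangle$$

therefore rescales to a table with floor at least $(1+3\beta)/(2+6\beta)=1/2$. It has finite dimension by Appendix B.2.

Let matrices $K_w$ of minimal size $n$ realize $H$. Their mean $A$ is positive definite, since otherwise they would share a null vector. The matrices $X_w=K_w-A$ have Gram matrix $\langle w,w'\rangle$, so they extend to a linear map on $\mathbb R^d$. Since $\|A\|^2=1+5\beta$, Lemma B.1 gives, with $Y=Y_w$,

$$\operatorname{Tr}(ASA)\le5\beta,\qquad\mathbb E\|[A,Y]\|^2\le10\beta.$$

The fifth moments of $w$ also vanish. Hence $\mathbb E(Y^2-Y^4)=\mathbb E\,Y^2(I-Y)^2(I+Y)\succeq0$, and

$$\mathbb E(I-Y^2)^2\preceq S,\qquad\mathbb E\|(I-Y^2)A\|^2\le5\beta.\tag{11}$$

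*Anticommutation.* Write $Y=\sum_j\xi_jY_j$ with $\xi_j=\sqrt d\,w_j$ and fixed matrices $Y_j$. The $\xi_j$ are symmetric and six-wise independent, with $\mathbb E\xi_j^2=1$ and $\mathbb E\xi_j^4=2$. So the functions $1$, $\xi_j^2-1$ and $\xi_i\xi_j$ for $i<j$ are orthonormal. Expanding $Y^2-I$ in these functions and using (11),

$$\sum_j\|Y_j^2A\|^2+\sum_{i<j}\|\{Y_i,Y_j\}A\|^2\le5\beta.$$

For an independent copy $Y'$ of $Y$, it follows that

$$\mathbb E\|\{Y,Y'\}A\|^2=\sum_{i,j}\|\{Y_i,Y_j\}A\|^2\le20\beta.$$

*Rounding.* Put $U=\operatorname{sign}(Y)$, with $\operatorname{sign}(0)=1$, and $F=Y-U$. Since $|y-\operatorname{sign}y|\le|y^2-1|$, (11) gives $\mathbb EF^2\preceq I$ and $\mathbb E\|FA\|^2\le5\beta$. In particular, $\mathbb E\|[U,A]\|^2=O(\beta)$. Next,

$$(YY'-UU')A=F[Y',A]+FAY'+UF'A.$$

By independence, $\mathbb EF^2\preceq I$ and $\mathbb EY'^2\preceq I$, the three terms have mean squared norms at most $10\beta$, $5\beta$ and $5\beta$. Thus $\mathbb E\|\{U,U'\}A\|^2=O(\beta)$.

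Draw $m$ independent copies of $U$. The sum of all the squared errors in Lemma E.1 has mean $O(m^2\beta)$. Some draw therefore has every error at most $\zeta=O(m\sqrt\beta)$, and normalizing $A$ only reduces the errors. For large $q$, the lemma applies with an even $m$ of order $\beta^{-1/8}\asymp q^{1/16}$. This gives $n\ge\exp(\Omega(T^{1/96}))$ for $T=q^6$. Other values of $T$ follow by duplicating systems. ∎

### E.3 Below the threshold

For some matrix size, the set of matrices of finite dimension is not closed (Slofstra, 2019, with Sikora & Varvitsiotis, 2017). Take a sequence in this set whose limit lies outside it. Delete the indices at which the limit has a zero row, and rescale. We obtain tables $C_j$ of finite dimension that converge to a table of infinite dimension.

Necessarily $\dim C_j\to\infty$, since unit-norm PSD matrices of a fixed size form a compact set. Apply Theorem 3.3 with $\eta<1/2-c$. The tables $\Phi(C_j)$ have a common size, floor at least $c$, and finite dimensions tending to infinity. Duplicating systems extends this to every larger size. ∎
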